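# Equation-Error Estimation with Output-Error Cross-Validation: A Sharp Smoothness Threshold for the Input Spectrum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cross-validation criteria of Janssen, Stoica, Söderström and Eykhoff allow a model to be estimated by equation error and validated by output error. We determine how far this combination can be justified when the system is not in the model set. The setting is open-loop linear systems, continuous positive definite input spectra, and the large-sample limits of identifiable, fully parametrized least-squares ARX models.

If the modulus of continuity of the input spectrum satisfies $\int_0^1\omega(t)^2t^{-2}dt<\infty$, then all models are stable once the numerator order exceeds a bound that depends on the input alone. With white noise or no noise, their simulation error is at most a constant times that of the best finite impulse response model of the same numerator order. No weaker condition on the modulus guarantees stability, so the critical Hölder exponent is $1/2$.

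At this exponent we construct a scalar input, with spectrum arbitrarily close to a constant, and one noise-free system, with infinitely differentiable frequency response, whose least-squares models of orders $(n,n)$ are unstable for every $n\ge2$. For Gaussian data and a fixed number of blocks, both cross-validation criteria then grow exponentially with the record length at each of these orders.

## 1. INTRODUCTION

A structure selection rule is useful only if some candidate structure delivers a useful model. When one criterion serves for both estimation and validation, enlarging the structure cannot worsen the limiting fit. This protection is lost when the two criteria differ.

Janssen et al. (1987), extending Stoica et al. (1986), introduced cross-validation rules with separate estimation and validation criteria. Their Remark 2.1 names a natural application: estimate by the inexpensive equation-error method, and judge the result by its output error. The system need not belong to any candidate structure. However, their Assumption 4 requires a stationary validation loss, and in this application that calls for a stable fitted model. We ask when this requirement comes for free, and whether a long enough list of orders must contain a model that meets it.

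Stability of least-squares models has been studied for a long time. For white input it goes back to Mullis and Roberts (1976). Söderström and Stoica (1981) showed that it can fail for coloured input. Guarantees valid for every system were obtained for autoregressive inputs whose order is limited by the numerator order; see Regalia (1994) and, for multivariable systems, Regalia and Stoica (1995). López-Valcarce and Dasgupta (1999) raised the admissible autoregressive order by one.

Other results restrict the system instead (López-Valcarce and Dasgupta (1997)). This also applies to the theory of high-order ARX models, which starts from a suitably convergent ARX($\infty$) representation (Ljung and Wahlberg (1992); see arXiv:2612.44537 for recent work). We know of no earlier system-independent guarantee for a smoothness class of input spectra, and of no example that is unstable at all large orders.

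We supply both, and they meet at Hölder exponent $1/2$. Section 2 fixes the assumptions: open-loop operation, a continuous positive definite input spectrum, and identifiable ARX structures. Section 3 gives the guarantee, its converse and the example, all for the large-sample limit at fixed order. Section 4 draws the consequences for cross-validation with Gaussian data, and section 5 discusses what remains open. Two auxiliary inequalities are proved in appendix A, and the theorems in appendix B.

### SOME NOTATIONAL CONVENTIONS

The symbol $z$ denotes both the backward shift, $(zx)(t)=x(t-1)$, and a complex variable. Integrals without limits are over the unit circle $\mathbb T$, with normalized measure. The Euclidean and Frobenius norms are written $|\cdot|$, and $*$ is the conjugate transpose. The space $H^2$ consists of the power series $F=\sum_{j\ge0}F_jz^j$ with $\|F\|_2^2=\sum|F_j|^2<\infty$.

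For jointly stationary, possibly complex processes we put $\langle x,x'\rangle=E\,x'(t)^*x(t)$ and $\|x\|^2=\langle x,x\rangle$.

## 2. PRELIMINARIES AND BASIC ASSUMPTIONS

The data are real, zero-mean, stationary vector processes related by

$$y=G(z)u+v. \tag{2.1}$$

**Assumption 1:** $G\in H^2$. The noise $v$ is uncorrelated with $u$ and has a spectral density. The case $v=0$ is allowed.

**Assumption 2:** The input has a continuous spectral density $\Phi$ with $\mu I\le\Phi\le\bar\mu I$, where $\mu>0$. It is normalized so that $\langle Fu,F'u\rangle=\int F\Phi F'^*$ for row filters $F,F'$.

The structure $\mathcal M(n_a,n_b)$ consists of the models

$$A(z)y=B(z)u+\varepsilon,\qquad A(0)=I,\quad \deg A\le n_a,\quad\deg B\le n_b, \tag{2.2}$$

with all remaining coefficients free.

**Assumption 3:** The structure is identifiable. That is, the regressors $y(t-1),\dots,y(t-n_a),u(t),\dots,u(t-n_b)$ have a nonsingular covariance matrix.

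The *limiting model* is the unique pair $(A,B)$ that minimizes $\|\varepsilon\|$. Its residual is uncorrelated with every regressor, so it is also optimal among models with complex coefficients. It is *stable* if $\det A(z)\neq0$ for $|z|\le1$. In that case we write $\hat G=A^{-1}B$ and define the simulation error

$$\Delta(n_a,n_b)=\|(G-\hat G)u\|. \tag{2.3}$$

Our benchmark is the error of the best finite impulse response (FIR) model,

$$\tau_n=\min_{\deg B\le n}\|(G-B)u\|, \tag{2.4}$$

which tends to zero. Finally, let

$$\omega_\Phi(t)=\sup\{|\Phi(z)-\Phi(z')|:\ z,z'\in\mathbb T,\ |z-z'|\le t\}.$$

## 3. STABILITY AND SIMULATION ERROR OF THE CANDIDATE MODELS

### 3.A A guarantee for all systems

**Theorem 3.1:** Let Assumption 2 hold, and suppose that

$$\int_0^1\frac{\omega_\Phi(t)^2}{t^2}\,dt<\infty. \tag{3.1}$$

There are constants $n_0$ and $C_\Phi$, depending only on $\Phi$, such that the following holds for every system and structure satisfying Assumptions 1 and 3 with $n_b\ge n_0$.

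(a) The limiting model is stable, whatever the value of $n_a$.

(b) If $v$ is white or zero, then $\Delta(n_a,n_b)\le C_\Phi\,\tau_{n_b}$.

(c) If $v$ is purely nondeterministic with nonsingular innovation covariance, then $\Delta(n_a,n_b)\to0$ as $\min(n_a,n_b)\to\infty$.

**Proof:** See appendix B.

**Remark 3.1:** Condition (3.1) holds for every spectrum that is Hölder continuous with exponent above $1/2$. In particular it covers all ARMA inputs satisfying Assumption 2. The order $n_0$ does not depend on the memory of the system, the number of outputs, the noise colour or the signal-to-noise ratio.

### 3.B Sharpness of the condition

**Theorem 3.2:** Consider one input and one output. Let Assumption 2 hold, and suppose that

$$\int\frac{|\Phi(z)-\Phi(1)|^2}{|z-1|^2}=\infty. \tag{3.2}$$

Let $v$ be white, uncorrelated with $u$, and of any positive variance. For every $\bar n$ there is a real polynomial $G$ such that, for all $1\le n_a\le n_b\le\bar n$, the limiting polynomial $A$ has a zero in $(0,1)$.

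**Proof:** See appendix B.

**Example 3.1:** Let $\omega$ be continuous, increasing and concave, with $\omega(0)=0$. The spectrum $\Phi(z)=1+\omega(|z-1|)$ has $\omega_\Phi\le\omega$, and it satisfies (3.2) whenever $\int_0^1\omega(t)^2t^{-2}dt=\infty$. Hence conclusion (a) of Theorem 3.1 holds for all spectra satisfying Assumption 2 and $\omega_\Phi\le\omega$ *if and only if* this integral is finite.

### 3.C One system that defeats all orders

The system in Theorem 3.2 depends on $\bar n$. One might still hope that, for a fixed smooth system and an almost white input, some subsequence of orders gives good models, which validation could then find. This is false.

**Theorem 3.3:** For every $\delta>0$ there exist

- the spectrum $\Phi$ of a real scalar input, Hölder continuous with exponent $1/2$ and satisfying $|\Phi-1|\le\delta$, and
- a real scalar system $G=\sum g_jz^j$ with $g_j=O(j^{-b})$ for every $b>0$,

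with the following property. For $v=0$ and every $n\ge2$, the structure $\mathcal M(n,n)$ is identifiable, and its limiting polynomial $A$ has a zero in $|z|<1$.

**Proof:** See appendix B.

**Remark 3.2:** For this system $\tau_n$ decays faster than any power of $n$. Thus $\mathcal M(n,n)$ contains excellent simulation models, and the failure is due entirely to the estimation criterion. For any finite list of orders, the instability persists under sufficiently weak white noise, by continuity of the normal equations.

**Remark 3.3:** The absence of a convergent subsequence resembles the failure of the Baker–Gammel–Wills conjecture for Padé approximants (Lubinsky (2003)). The mechanism here is different, since it disappears for exactly white input.

## 4. CONSEQUENCES FOR THE CROSS-VALIDATION CRITERIA

Divide $I=\{1,\dots,N\}$ into $k$ consecutive blocks $I_1,\dots,I_k$ of length $m$. Let $\hat\theta(S)$ be the unconstrained least-squares estimate of the coefficients in (2.2) from the equations with $t\in S$. Let $\hat y(t,\theta)$ be the model output simulated from rest with the inputs $u(1),\dots,u(t)$, and put $r(t,\theta)=y(t)-\hat y(t,\theta)$. The two criteria of Janssen et al. (1987) become

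$$C_I=\sum_{p=1}^k\sum_{t\in I_p}|r(t,\hat\theta(I\setminus I_p))|^2,\qquad C_{II}=\sum_{p=1}^k\sum_{t\in I\setminus I_p}|r(t,\hat\theta(I_p))|^2. \tag{4.1}$$

Their Remark 3.5 also suggests the simpler criterion $J=N^{-1}\sum_{t\in I}|r(t,\hat\theta(I))|^2$.

**Theorem 4.1:** Let Assumptions 1–3 hold with $(u,v)$ jointly Gaussian. Fix the structure and $k\ge2$, and let $m\to\infty$. Let $Z_N$ be any of $C_I/N$, $C_{II}/((k-1)N)$ and $J$.

(a) If the limiting model is stable, then $Z_N\to\|v\|^2+\Delta(n_a,n_b)^2$ almost surely.

(b) If input and output are scalar and the limiting $A$ has a zero $z_0$ with $|z_0|<1$, then almost surely

$$\liminf N^{-1}\log Z_N\ge2\log(1/|z_0|)>0. \tag{4.2}$$

**Proof:** See appendix B.

Suppose that (3.1) holds, and take any finite list of identifiable structures with $n_b\ge n_0$. In the setting of Theorem 4.1, each of the three rules eventually selects a structure of smallest simulation error in the list. Under the noise conditions of Theorem 3.1(b) or (c), that error is small once the list contains sufficiently large orders.

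For the system of Theorem 3.3, in contrast, all three criteria diverge exponentially for every $\mathcal M(n,n)$ with $n\ge2$. No other choice of splits or penalties can produce a stable limiting model from this family, because there is none to select.

**Remark 4.1:** This does not contradict the theorems of Janssen et al. (1987). It shows that their hypotheses can fail at all these orders simultaneously. If the parameters are confined to a compact set of stable models, the minimizer of the strictly convex estimation criterion lies on the boundary of that set. Their expansions rely on an interior minimum.

## 5. CONCLUDING REMARKS

For identifiable open-loop ARX structures and positive definite input spectra, (3.1) is the exact condition on the modulus of continuity under which high-order equation-error models are stable for every system. At the critical Hölder exponent, neither a nearly flat spectrum nor a smooth system ensures that any order $(n,n)$ with $n\ge2$ is stable.

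Some limitations should be noted. We let the record length grow first, and do not treat orders that grow with it. In Theorem 3.3 the unstable poles that we exhibit lie very close to the unit circle, so the growth they cause is visible only in long records. That theorem also concerns the noise-free case and equal orders; FIR candidates would avoid the failure. We do not know whether a single system can fail at all large orders in the presence of white noise of fixed positive variance.

## APPENDIX A: Two auxiliary inequalities

In this appendix Assumptions 1 and 2 and condition (3.1) are in force. Let $U_n$ be the complex span of the components of $u,zu,\dots,z^nu$.

**Lemma A.1:** There are $c_0>0$ and $\rho_n\to0$, depending only on $\Phi$, with the following property. For every $n\ge1$ and $\xi\in\mathbb T$ there is a square matrix polynomial $\Psi$ of degree at most $n$, with $\Psi(\xi)=I$, such that

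$$\|\kappa\Psi u\|^2\ge c_0|\kappa|^2,\qquad |\langle\kappa\Psi u,zFu\rangle|\le\rho_n|\kappa|\,\|(1-\bar\xi z)Fu\| \tag{A.1}$$

for all constant rows $\kappa$ and all rows $F\in H^2$.

*Proof.* Put $\Phi_\xi(z)=(\Phi(z)-\Phi(\xi))/(z-\xi)$. For $z\ne1$, the value $\Phi_\xi(\xi z)$ is continuous in $\xi$. It is dominated by $\omega_\Phi(|z-1|)/|z-1|$, which lies in $L^2$ by (3.1). By dominated convergence and the continuity of rotations in $L^2$, the map $\xi\mapsto\Phi_\xi$ is continuous into $L^2$.

Let $[\cdot]_+$ be the projection onto $H^2$. The operator $X\mapsto[X\Phi]_+$ on matrix-valued $H^2$ is self-adjoint and bounded below by $\mu$, hence invertible. Define $X_\xi\in H^2$ by

$$[\Phi_\xi+X_\xi\Phi]_+=0.$$

The $X_\xi$ form a compact subset of $H^2$. Their truncations $X_{\xi,n}$ to degree $n-1$ therefore satisfy

$$\rho_n:=\bar\mu^{1/2}\sup_\xi\|X_{\xi,n}-X_\xi\|_2\to0.$$

Take $\Psi=I+(z-\xi)X_{\xi,n}$. Then $\Psi\Phi=\Phi(\xi)+(z-\xi)(\Phi_\xi+X_{\xi,n}\Phi)$. We have $\int\bar zF^*=0$, and $(z-\xi)\bar z$ is the conjugate of $1-\bar\xi z$ on $\mathbb T$. Consequently

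$$\langle\kappa\Psi u,zFu\rangle=\int\kappa(\Phi_\xi+X_{\xi,n}\Phi)\,[(1-\bar\xi z)F]^*=\langle\kappa(X_{\xi,n}-X_\xi)u,(1-\bar\xi z)Fu\rangle.$$

This gives the second inequality. For the first, restrict the integral to the arc $|z-\xi|\le t$, whose measure is at least $t/\pi$ for $t\le1$:

$$\|\kappa\Psi\|_2\ge|\kappa|\Big(\sqrt{t/\pi}-t\sup_\xi\|X_\xi\|_2\Big).$$

Fix $t$ so small that the bracket is positive, and use $\Phi\ge\mu I$. ∎

Put $\delta_n=2\rho_nc_0^{-1/2}$, and choose $n_0\ge1$ so that $\delta_n\le1/2$ for $n\ge n_0$.

**Lemma A.2:** Let $n\ge n_0$ and $\xi\in\mathbb T$. Let $s=S(z)y$ for a row polynomial $S$. Suppose that $D$ is a row polynomial of degree at most $n$ such that

$$d=(1-\bar\xi z)s-Du$$

is orthogonal to $U_n$. Then

$$-2\operatorname{Re}\langle d,\bar\xi zs\rangle\ge(1-\delta_n)\big(\|d\|^2+c_0|D(\xi)|^2\big). \tag{A.2}$$

If the left side is not positive, then $zs\in U_n$.

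*Proof.* Put $\kappa=D(\xi)$ and write $D=\kappa\Psi+(1-\bar\xi z)\tilde D$, with $\deg\tilde D\le n-1$. Define

$$\tilde s=s-\tilde Du,\qquad w=(1-\bar\xi z)\tilde s=d+\kappa\Psi u.$$

Orthogonality and (A.1) give $\|w\|^2\ge\|d\|^2+c_0|\kappa|^2$. Since $z\tilde Du\in U_n$,

$$\langle d,\bar\xi zs\rangle=\langle w,\bar\xi z\tilde s\rangle-\langle\kappa\Psi u,\bar\xi z\tilde s\rangle.$$

By stationarity, $\tilde s=w+\bar\xi z\tilde s$ has the same norm as $\bar\xi z\tilde s$. The first term therefore has real part $-\|w\|^2/2$.

Only the input-driven part of $\tilde s$ contributes to the second term, and the input-driven part of $w$ has norm at most $\|w\|$. By (A.1), the second term has modulus at most $\rho_n|\kappa|\|w\|\le\delta_n\|w\|^2/2$.

The left side of (A.2) is thus at least $(1-\delta_n)\|w\|^2$, which proves (A.2). If it is not positive, then $w=0$. Since $\tilde s$ has a spectral density, this forces $\tilde s=0$, and so $zs=z\tilde Du\in U_n$. ∎

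## APPENDIX B: Proofs

### Proof of Theorem 3.1

Write $n=n_b$, and let $\Pi$ be the orthogonal projection onto $U_n$.

*(a)* We factor out one zero and use the normal equations, as in the classical minimum-phase proof for linear prediction (see Vaidyanathan et al. (1997)).

Suppose that $aA(1/\lambda)=0$ for a row $a\ne0$ and some $|\lambda|\ge1$. Then $aA(z)=(1-\lambda z)S(z)$, where $S(0)=a$ and $\deg S<n_a$. Put

$$s=Sy,\qquad \bar\xi=\lambda/|\lambda|,\qquad d=(1-\Pi)(1-\bar\xi z)s.$$

Because $a\varepsilon=(1-\Pi)(1-\lambda z)s$, we have $d=a\varepsilon+(\lambda-\bar\xi)(1-\Pi)zs$. The process $zs$ is a combination of regressors, so it is orthogonal to $a\varepsilon$. Hence

$$\langle d,\bar\xi zs\rangle=(|\lambda|-1)\|(1-\Pi)zs\|^2\ge0.$$

Lemma A.2 gives $zs\in U_n$, which contradicts Assumption 3.

*An energy inequality.* The next step extends the energy balance of Mullis and Roberts (1976) to coloured inputs. Write $\Pi y=B_0u$ and $y^\perp=y-B_0u$. Let $\Lambda$ be the covariance of $\varepsilon$, and put

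$$Y=\|y^\perp\|^2=\|v\|^2+\tau_n^2,\qquad V=\operatorname{tr}\Lambda,\qquad W=\int\operatorname{tr}\big(A^{-1}\Lambda(A^{-1})^*\big).$$

The normal equations give $\langle y^\perp,\varepsilon\rangle=V$, and optimality gives $V\le Y$. By (a), $A^{-1}$ is analytic on the closed disc and equals $I$ at zero. Therefore $W\ge V$.

For $\xi\in\mathbb T$ define

$$s_\xi=A(\xi)^{-1}\frac{A(z)-A(\xi)}{1-\bar\xi z}\,y,\qquad D_\xi(z)=A(\xi)^{-1}B(z)-B_0(z).$$

Then $(1-\bar\xi z)s_\xi-D_\xi u=A(\xi)^{-1}\varepsilon-y^\perp$, whose components are orthogonal to $U_n$. Apply Lemma A.2 to each component and add. Since $\varepsilon$ is uncorrelated with $zs_\xi$,

$$2\operatorname{Re}\langle y^\perp,\bar\xi zs_\xi\rangle\ge(1-\delta_n)\Big(\|A(\xi)^{-1}\varepsilon-y^\perp\|^2+c_0|\hat G(\xi)-B_0(\xi)|^2\Big). \tag{B.1}$$

We average this over $\xi$. In

$$\bar\xi zs_\xi=zA(\xi)^{-1}\frac{A(z)-A(\xi)}{\xi-z}\,y,$$

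the filter is a polynomial in $z$ whose coefficients are analytic for $|\xi|\le1$. Its mean is its value at $\xi=0$, namely $I-A(z)$. The left side of (B.1) thus averages to $2\langle y^\perp,y-\varepsilon-Bu\rangle=2(Y-V)$. The first term in the bracket averages to $W-2V+Y$. Rearranging gives

$$c_0\|\hat G-B_0\|_2^2\le Y-W+\frac{2\delta_n}{1-\delta_n}(Y-V). \tag{B.2}$$

Note also that $\Delta\le\tau_n+\bar\mu^{1/2}\|\hat G-B_0\|_2$.

*(b)* If $v$ is white or zero, then $V\ge\|Av\|^2\ge\|v\|^2$. Hence $Y-W\le Y-V\le\tau_n^2$, and the right side of (B.2) is at most $3\tau_n^2$. We may take $C_\Phi=1+(3\bar\mu/c_0)^{1/2}$.

*(c)* Let $v=He$ be the innovation representation, with $H\in H^2$, $H(0)=I$ and innovation covariance $\Lambda_0>0$. Then $\Lambda\ge\Lambda_0$, and

$$V=\operatorname{tr}\Lambda_0+\|(AH-I)e\|^2+\|(AG-B)u\|^2.$$

As a competitor, take a long but fixed prediction-error filter $A_1$ for $v$, together with the truncation of $A_1G$ to degree $n_b$. This shows that $V\to\operatorname{tr}\Lambda_0$ as both orders grow.

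Thus $AH\to I$ in $H^2$, and $A^{-1}=H(AH)^{-1}\to H$ pointwise in the open disc. Apply Fatou's lemma on the circle of radius $\varrho<1$, and then let $\varrho\uparrow1$. This gives

$$\liminf W\ge\int\operatorname{tr}(H\Lambda_0H^*)=\|v\|^2=\lim Y.$$

Since $\delta_n\to0$, (B.2) completes the proof. ∎

### Proof of Theorem 3.2

Assumption 3 holds because $v$ is white and nonzero. For real polynomials $G$, put

$$\ell(G)=\langle u,zGu\rangle=\sum_jg_j\varphi_{j+1},$$

where the $\varphi_j$ are the autocovariances of $u$.

Suppose that $\ell$ were bounded with respect to $\|(1-z)G\|_2$. Then $\varphi_{j+1}=h_j-h_{j+1}$ for some $h\in H^2$ with real coefficients. This means $\sum_{j\ge1}\varphi_jz^j=h_0-(1-z)h$, and so

$$(\Phi-\varphi_0-2h_0)/(z-1)\in L^2.$$

Continuity forces $\varphi_0+2h_0=\Phi(1)$, contrary to (3.2). So $\ell$ is unbounded. Polynomial multiples of $1-z$ are dense in $H^2$, and hence there are real polynomials $G_i$ with

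$$(1-z)G_i\to1\ \text{ in }H^2,\qquad\ell(G_i)\to-\infty. \tag{B.3}$$

Fix $1\le n_a\le n_b$ and take $G=G_i$. It suffices to show that $A(1)<0$ for large $i$, since $A(0)=1$ and only finitely many structures are involved.

Minimize the equation error under the additional constraint $A(1)=0$. Denote the solution by $((1-z)S,B^\circ)$ and its residual by $\varepsilon^\circ$. This is a regression involving only $u$ and $(1-z)y$, and $(1-z)y\to u+(1-z)v$ in mean square. The limiting regression is nonsingular, with criterion

$$\|(S-B^\circ)u\|^2+\|v\|^2\|(1-z)S\|_2^2.$$

Its solution is $B^\circ=S$, with $(1-z)S=1-(z+\dots+z^{n_a})/n_a$. Hence $S$ and $B^\circ$ stay bounded as $i\to\infty$, and both $S(1)$ and $\kappa:=B^\circ(1)$ tend to $(n_a+1)/2$.

By the constrained normal equations, $\varepsilon^\circ\perp U_{n_b}$, and $\langle\varepsilon^\circ,z^jy\rangle$ has a common value $\gamma$ for $1\le j\le n_a$. Write $B^\circ=\kappa+(1-z)\tilde D$ and $\tilde s=Sy-\tilde Du$. Then $(1-z)\tilde s=\varepsilon^\circ+\kappa u$, and as in Lemma A.2,

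$$S(1)\gamma=\langle\varepsilon^\circ,z\tilde s\rangle=-\tfrac12\|\varepsilon^\circ+\kappa u\|^2-\kappa\langle u,z\tilde s\rangle.$$

The process $\tilde s-S(1)y$ is a bounded combination of shifts of $(1-z)y$ and $u$. It follows that

$$\gamma=-\kappa\,\ell(G_i)+O(1)\to+\infty.$$

Finally, the two sets of normal equations give

$$\gamma A(1)=\langle\varepsilon^\circ,\varepsilon-\varepsilon^\circ\rangle=-\|\varepsilon-\varepsilon^\circ\|^2.$$

When $\gamma>0$ we have $\varepsilon\ne\varepsilon^\circ$, because $\varepsilon\perp zy$. Therefore $A(1)<0$. ∎

### Proof of Theorem 3.3

The system will have pairs of nearly equal poles. At each order the fit places a pole near one such pair, and one long-lag correlation of the input pushes it outside the circle.

We use a constant $K$, fixed at the end, and an integer $i_0$ that is large in terms of $K$. The symbol $o(\cdot)$ refers to $i_0\to\infty$ with $K$ fixed, uniformly in all other indices. The letter $C$ denotes absolute constants, independent of $K$.

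**Step 1: Input and poles.** For $i\ge i_0$ put

$$L_i=2^{i^3},\qquad x_i=1/L_i,\qquad\beta_i=K\sqrt{x_i}.$$

The spectrum is the lacunary series of Weierstrass type

$$\Phi=1+\sum_i\beta_i(z^{L_i}+z^{-L_i}). \tag{B.4}$$

It is real and even, and $\sum\beta_i=o(1)$. Moreover,

$$\omega_\Phi(t)\le2\sum_i\beta_i\min(2,L_it)\le CK\sqrt t.$$

Let $\zeta_i\in\mathbb T$ have argument $\pi/4+1/i$ for even $i$, and $3\pi/4+1/i$ for odd $i$. *Cluster $i$* consists of

$$p_i=\zeta_ie^{-x_i},\qquad\tilde p_i=\zeta_ie^{-2x_i}$$

and their conjugates. It occupies two rays from the origin. Distinct rays belonging to clusters $i$ and $l$ make an angle of at least

$$C^{-1}\min(i,l)^{-2}. \tag{B.5}$$

Write $e_p=1/(1-pz)$, and put $\hat e_p=\sqrt{x_i}\,e_p$ for $p$ in cluster $i$. On one ray, the two functions $\hat e_p$ have Gram matrix

$$\begin{pmatrix}1/2&1/3\\1/3&1/4\end{pmatrix}+o(1),$$

which is positive definite. By (B.5), inner products between different rays are at most $C\,il\sqrt{x_ix_l}$ in modulus, and the sum of all these bounds is $o(1)$. Thus, for square-summable coefficients,

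$$\Big\|\sum_pc_p\hat e_p\Big\|_2^2=(1+o(1))\sum_{\text{rays}}\Big(\tfrac12|c_p|^2+\tfrac23\operatorname{Re}c_p\bar c_{\tilde p}+\tfrac14|c_{\tilde p}|^2\Big). \tag{B.6}$$

In particular, this squared norm lies between $C^{-1}\sum|c_p|^2$ and $C\sum|c_p|^2$.

**Step 2: The system.** For $\nu\ge i_0$, let $\Omega_\nu$ be the real monic polynomial whose zeros are $p_\nu$, $\bar p_\nu$ and all points of the clusters $i<\nu$. Its degree is $4(\nu-i_0)+2$.

We write $\Gamma$ for any bound of the form $\nu^{C\nu}$, so that $\Gamma\sqrt{x_\nu}=o(1)$. If a polynomial of degree at most $4\nu$ has coefficients bounded by $\Gamma$, then it and its first two derivatives are bounded by $\Gamma$ on $|z|\le2$. From (B.5) we obtain

$$\begin{gathered}\Gamma^{-1}\le|\Omega_\nu'(p_\nu)|,\ |\Omega_\nu(p_{\nu+1})|\le\Gamma,\qquad|\Omega_\nu(\tilde p_\nu)|=(1+o(1))\,x_\nu|\Omega_\nu'(p_\nu)|,\\ |\Omega_\nu'(p)|\ge x_i/\Gamma\quad\text{for $p$ in cluster } i<\nu.\end{gathered} \tag{B.7}$$

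Define positive weights by $\eta_{i_0}=1$ and

$$h_\nu=\eta_\nu|\Omega_\nu(\tilde p_\nu)|,\qquad\eta_{\nu+1}|\Omega_\nu(p_{\nu+1})|=3h_\nu. \tag{B.8}$$

Then

$$\eta_{\nu+1}\le\Gamma x_\nu\eta_\nu\le\eta_\nu/2. \tag{B.9}$$

With $b_0=e^{-1}-e^{-2}$ and $\gamma_i=b_0\beta_i\zeta_i^{L_i}$, set

$$E_i=(1-\gamma_i)e_{p_i}-e_{\tilde p_i},\qquad G_1=\sum_i\eta_i\sqrt{x_i}\,(E_i+\bar E_i),\qquad G=zG_1. \tag{B.10}$$

Here the bar conjugates the coefficients, so $G$ is real.

By (B.9), $\eta_i\le2^{-i^4/5}$ for all sufficiently large $i$. Hence $\sum\eta_ix_i^{-b}<\infty$ for every $b$. Since $|g_{j+1}|\le C\sum_i\eta_ie^{-jx_i}$, we get $g_j=O(j^{-b})$ for every $b$.

**Step 3: The least-squares problem.** Let $TF=(F-F_0)/z$, so that $Te_p=pe_p$. Let $\mathcal P_n$ denote the polynomials of degree at most $n$. Define $|F|_n$ as the distance in $L^2(\Phi)$ from $z^{n+1}F$ to $\mathcal P_n$. This is an inner-product norm on $H^2$, and $|F|_n=(1+o(1))\|F\|_2$.

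For a model in $\mathcal M(n,n)$, put $P(z)=z^nA(1/z)$. Then $AG-z^{n+1}P(T)G_1\in\mathcal P_n$. Therefore the limiting $P$ minimizes $|P(T)G_1|_n$ over monic polynomials of degree $n$.

No nonzero polynomial vanishes on all clusters. By (B.6), no nonzero polynomial in $T$ annihilates $G_1$, which proves identifiability.

Every $n\ge2$ can be written as $n=\deg\Omega_\nu+j$, with $\nu\ge i_0$ and $0\le j\le3$. Fix $n$, and abbreviate $\Omega_\nu,h_\nu,x_\nu,\zeta_\nu,\gamma_\nu$ to $\Omega,h,x,\zeta,\gamma$.

Insert the trial polynomial $z^j\Omega$ into (B.6). The contributions are as follows.

- The clusters before $\nu$ contribute zero.
- Each ray of cluster $\nu$ contributes $(1/4+o(1))h^2$.
- Each ray of cluster $\nu+1$ contributes $9h^2(1/2-2/3+1/4+o(1))=(3/4+o(1))h^2$.
- The later clusters contribute $o(h^2)$, by (B.7)–(B.9).

The optimal $P$ therefore satisfies

$$\|P(T)G_1\|_2^2\le(2+o(1))h^2. \tag{B.11}$$

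**Step 4: A zero of $P$ near $\zeta$.** By (B.6) and (B.11), $|P(p)|\le Ch/\eta_i$ on cluster $i$. This bound is at most $\Gamma x$ for $i=\nu$. By (B.9), it is at most $\Gamma xx_i$ for $i<\nu$.

Divide $P=\Omega R+S$, where $R$ is real and monic of degree $j$ and $\deg S<\deg\Omega$. Lagrange interpolation at the zeros of $\Omega$, together with (B.7), bounds the coefficients of $S$ by $\Gamma x$.

It follows that $|R(\tilde p_\nu)|\le\Gamma$ and $|R(p_{\nu+1})|\le C$. These two points and their conjugates are within $o(1)$ of the four roots of $z^4=-1$. Hence the coefficients of $R$, and so those of $P$, are bounded by $\Gamma$.

At both $p_{\nu+1}$ and $\tilde p_{\nu+1}$, the value of $P$ is now $\Omega(p_{\nu+1})(R(\zeta_{\nu+1})+o(1))$. Keeping only cluster $\nu+1$ in (B.6) and using (B.11), we find

$$|R(\zeta_{\nu+1})|^2\le4/3+o(1).$$

The Vandermonde matrix of $\zeta$, $\zeta_{\nu+1}$ and their conjugates is twice a unitary matrix, up to $o(1)$. Since $R$ is real and monic,

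$$|R(\zeta)|^2+|R(\zeta_{\nu+1})|^2\ge2-o(1).$$

Thus $|R(\zeta)|\ge3/4$. As $P'(p_\nu)=\Omega'(p_\nu)R(p_\nu)+O(\Gamma x)$, we conclude that

$$|P'(p_\nu)|\ge\tfrac23|\Omega'(p_\nu)|\ge\Gamma^{-1}.$$

A polynomial of degree $n$ has a zero within $n|P/P'|$ of any point where $P'\neq0$. Hence $P$ has a zero $\lambda$ with $|\lambda-\zeta|\le\Gamma x$.

Put $Q=P/(z-\lambda)$ and $q_0=Q(p_\nu)$. The coefficients of $Q$ are bounded by $\Gamma$, and $Q(\lambda)=P'(\lambda)$. Therefore $q_0=P'(p_\nu)+O(\Gamma x)$, and

$$Q(\tilde p_\nu)=q_0(1+O(\Gamma x)),\qquad h\le3\eta_\nu x|q_0|. \tag{B.12}$$

**Step 5: The residual with this zero removed.** Define

$$F=\frac{Q(T)G_1}{\eta_\nu\sqrt x\,q_0}.$$

By (B.11) and (B.12), $\|(T-\lambda)F\|_2\le C\sqrt x$. Using (B.6) and (B.12), we can write

$$F=E_\nu+O(\Gamma x)\,e_{\tilde p_\nu}+{\sum}'c_p\hat e_p,\qquad{\sum}'|p-\lambda|^2|c_p|^2\le Cx,$$

where $\sum'$ omits $p_\nu$ and $\tilde p_\nu$.

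Consider a point $p$ of cluster $i$ occurring in $\sum'$. By (B.5), $|p-\zeta|\ge C^{-1}\max(i^{-2},\nu^{-2})$. Since $|\lambda-\zeta|=o(\nu^{-2})$, we also have $|p-\lambda|\ge|p-\zeta|/2$. For the two omitted points, $|p-\zeta|\le2x$ and $\|e_p\|_2\le C/\sqrt x$. Together these facts give

$$|(T-\zeta)F|_n^2\le C_*x, \tag{B.13}$$

with $C_*$ an absolute constant.

They also show that every Taylor coefficient of $\sum'c_p\hat e_p$ is at most $C\sqrt x\sum_ii^2\sqrt{x_i}=o(\sqrt x)$ in modulus. Uniformly in $l\ge0$, therefore,

$$F_l=\zeta^l(e^{-lx}-e^{-2lx})-\gamma p_\nu^l+o(\sqrt x). \tag{B.14}$$

**Step 6: The zero lies outside the circle.** Since $\deg Q<n$, the normal equations say that $(T-\lambda)F$ is orthogonal to $F$ in the inner product of $|\cdot|_n$. Thus

$$2(\operatorname{Re}\bar\zeta\lambda-1)|F|_n^2=|TF|_n^2-|F|_n^2-|(T-\zeta)F|_n^2. \tag{B.15}$$

In $L^2(\Phi)$, the number $|TF|_n$ is the distance from $z^nF$ to $\mathcal P_{n-1}+\mathbb Cz^n$. Likewise, $|F|_n$ is the distance from $z^nF$ to $\mathcal P_{n-1}+\mathbb Cz^{-1}$. Let $\psi_+$ and $\psi_-$ be the normalized components of $z^n$ and $z^{-1}$ orthogonal to $\mathcal P_{n-1}$. Then

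$$|TF|_n^2-|F|_n^2=|\langle z^nF,\psi_-\rangle_\Phi|^2-|\langle z^nF,\psi_+\rangle_\Phi|^2. \tag{B.16}$$

The Fourier coefficients of $\Phi-1$ have absolute sum $o(1)$. Solving the projection equations by a Neumann series in $\ell^1$ shows that the coefficients of $\psi_+-z^n$ and of $\psi_--z^{-1}$ also have absolute sum $o(1)$, uniformly in $n$.

Put $F_l=0$ for $l<0$. For $0\le l\le n+1$,

$$\langle z^nF,z^{n-l}\rangle_\Phi=F_{-l}+\sum_i\beta_iF_{L_i-l}.$$

Since $(n+1)x=o(1)$, (B.14) shows that the term $i=\nu$ equals $\gamma\zeta^{-l}+o(\sqrt x)$. It also gives $|F_{L_i-l}|\le\min(1,L_ix)+|\gamma|+o(\sqrt x)$. The terms $i\ne\nu$ therefore total at most

$$Kx\sum_{i<\nu}\sqrt{L_i}+K\sum_{i>\nu}\sqrt{x_i}+o(\sqrt x)=o(\sqrt x).$$

Finally, $F_0=-\gamma+o(\sqrt x)$. The inner product is thus $o(\sqrt x)$ for $l=0$, and it is $\gamma\zeta^{-l}+o(\sqrt x)$ for $1\le l\le n+1$.

Consequently (B.16) equals $|\gamma|^2+o(x)=(b_0^2K^2+o(1))x$. With (B.13) and (B.15), this gives

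$$2(\operatorname{Re}\bar\zeta\lambda-1)|F|_n^2\ge\big(b_0^2K^2-C_*-o(1)\big)x.$$

Choose $K$ with $b_0^2K^2\ge C_*+1$, and then take $i_0$ sufficiently large. We obtain $|\Phi-1|\le\min(\delta,1/2)$, and $|\lambda|>1$ for every $n\ge2$. Since $A(1/\lambda)=0$, the theorem follows. ∎

### Proof of Theorem 4.1

A stationary Gaussian process with a spectral density is ergodic. Each block sum is a difference of two partial sums, and $k$ is fixed. Hence all the estimates in question converge almost surely to the parameter vector $\theta^*$ of the limiting model.

*(a)* Near a stable $\theta^*$, the impulse response depends continuously on $\theta$ in $\ell^1$. By Young's inequality, replacing an estimate by $\theta^*$ changes the simulated output by an amount whose mean square over $1\le t\le N$ tends to zero. Also, $\hat y(t,\theta^*)-(\hat Gu)(t)$ is almost surely square summable. The ergodic theorem for $y-\hat Gu$, applied to each block, now gives the limit.

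*(b)* We first show that $B(z_0)\ne0$. Otherwise $\varepsilon=(1-z/z_0)\tilde\varepsilon$, where $\tilde\varepsilon$ is the residual of a model with both orders reduced by one. Assumption 3 gives $\tilde\varepsilon\neq0$, and hence $\varepsilon\ne0$. Replacing the factor $1-z/z_0$ by $1-\bar z_0z$ multiplies $\|\varepsilon\|$ by $|z_0|<1$. This contradicts optimality among complex models.

Let $(A_N,B_N)$ be any one of the estimates, and let $z_N\to z_0$ be a zero of $A_N$. Let $u_+$ be the input with its values at $t\le0$ set to zero. Put $s=[A_N/(1-z/z_N)]\hat y$. Then $(1-z/z_N)s=B_Nu_+$. Since $u(t)=O(t)$ almost surely,

$$z_N^Ns(N)=\sum_{t=1}^Nz_N^t(B_Nu_+)(t)\ \longrightarrow\ B(z_0)\sum_{t\ge1}z_0^tu(t).$$

The last series is Gaussian with positive variance, so the limit is almost surely nonzero. Thus $N^{-1}\log|s(N)|\to\log(1/|z_0|)$.

Now $s(N)$ is a combination, with bounded coefficients, of the last $n_a$ simulated outputs, while $y(t)=O(t)$ almost surely. Hence the sum of $|r|^2$ over $I_k$ has exponential growth rate at least $2\log(1/|z_0|)$. Each of $C_I$, $C_{II}$ and $NJ$ contains such a sum, and all their other terms are nonnegative. This proves (4.2). ∎
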